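# A short proof of the output sparsity bound for multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each observation carries at most $K$ of $L$ labels, one hopes for risk bounds that depend on $K$ rather than on $L$. Chzhen, Denis, Hebiri and Salmon stated such bounds for a weighted loss, in an abstract form (their Theorem 1) and as an explicit rate for linear predictors (their Theorem 3). We give a short proof of the explicit rate, with smaller constants and for a larger class of predictors. A quadratic penalty separates the labels, and each label is then handled by completing a square. The only outside tool is McDiarmid's inequality.

Neither theorem can be proved exactly as printed, and we give a counterexample to each. The explicit rate needs the second moment condition on the features that its original proof uses, whereas its statement mentions a first moment. The abstract bound holds for product classes and fails for general ones. In both cases we prove a bound of the best possible order under the printed hypotheses.

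## 1 Introduction

In multi-label classification, a feature vector $X\in\mathbb R^D$ is used to predict a vector of labels $Y\in\{0,1\}^L$. In tagging problems $L$ is very large, while the number of labels attached to one observation is at most a small integer $K$. Chzhen et al. [2017] proposed to give the weight $2K/L$ to each absent label and the weight $1-2K/L$ to each present one. For $N$ observations, Lipschitz losses and linear predictors of nuclear norm at most $\lambda$, they stated an excess risk bound of order
$$\lambda\sqrt{K/N}+K\sqrt{\log(1/\delta)/N}$$
at confidence level $1-\delta$.

Their argument builds on Yu et al. [2014]. It combines a variant of McDiarmid's inequality [Combes, 2015], symmetrization, the contraction theorem of Ledoux and Talagrand [1991], and estimates of two Rademacher complexities by Schatten norm duality. The symmetrization step gives an independent sign to every label of every observation. This is not valid, because the losses attached to one observation are dependent. Their Theorem 1 turns out to be false, and their Theorem 3, which is deduced from it, needs another proof.

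The usual tools for vector-valued prediction give weaker rates. The vector contraction inequality of Maurer [2016], applied as in [Wu and Zhu, 2020], gives a first term of order $\lambda\sqrt{KL/N}$. Applying it separately to present and absent labels improves this to $\lambda K/\sqrt N$. Bounds based on Lipschitz continuity in the supremum norm [Lei et al., 2019, Reeve and Kabán, 2020, Wu et al., 2021] use covering numbers, and give $\lambda K/\sqrt N$ up to logarithms for bounded features. We know of no earlier valid proof of the rate $\lambda\sqrt{K/N}$.

Our starting point is that both the risk and the squared Frobenius norm are sums over labels. Once the norm constraint is replaced by a quadratic penalty, the supremum over matrices splits into $L$ suprema over vectors. Their expectations add up, however the labels depend on each other. The proof needs no complexity of a vector-valued class, no matrix duality and no covering numbers.

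The ingredients have precedents. The contraction argument with an arbitrary additive term is due to Meir and Zhang [2003], and its vector form to Maurer [2016]. Bounding a linear Rademacher average through a convex penalty appears in [Meir and Zhang, 2003, Kakade et al., 2008], and Rademacher processes with quadratic offsets appear in [Liang et al., 2015]. The closing second moment computation is that of Chzhen et al. [2017]. The step we have not seen elsewhere is to insert the penalty *before* contraction in order to separate the labels.

Section 2 sets up the problem, recalls the two original statements and refutes the abstract one. Section 3 gives the two lemmas we need and a corrected abstract bound. Section 4 proves the rate for linear predictors. That proof uses only Eq. (2) and Lemmas 1 and 2, whose proofs are in Appendix A.1.

## 2 Framework and Notation

We write $[L]=\{1,\dots,L\}$. A matrix $\boldsymbol W\in\mathbb R^{D\times L}$ has columns $W^1,\dots,W^L$. Its nuclear norm $\|\boldsymbol W\|_{\sigma,1}$ and Frobenius norm $\|\boldsymbol W\|_{\sigma,2}$ are the $\ell_1$ and $\ell_2$ norms of its singular values. Hence
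$$\sum_{l=1}^L\|W^l\|_2^2=\|\boldsymbol W\|_{\sigma,2}^2\le\|\boldsymbol W\|_{\sigma,1}^2 .$$
The observations $Z_i=(X_i,Y_i)$, $i\in[N]$, are independent copies of $Z=(X,Y)$. Label $l$ is *active* if $Y^l=1$ and *inactive* otherwise. The following assumption is in force throughout.

**Assumption 1** (Label sparsity)**.** For an integer $K$ with $1\le K\le L/2$, the vector $Y$ has at most $K$ active labels almost surely.

We may thus regard $Z$ as taking its values in $\mathcal Z=\mathbb R^D\times\{y\in\{0,1\}^L:\sum_l y^l\le K\}$. The weights are
$$p_0=\frac{2K}{L},\qquad p_1=1-\frac{2K}{L}.\tag{1}$$
The condition $K\le L/2$ only says that $p_1\ge0$. For every $(x,y)\in\mathcal Z$,
$$\sum_{l=1}^L p_{y^l}\le 3K,\qquad \sum_{l=1}^L p_{y^l}^2\le\kappa^2,\qquad\text{where }\ \kappa=\max\Big\{\sqrt K,\frac{2K}{\sqrt L}\Big\}.\tag{2}$$
Indeed, the first sum is at most $p_0L+p_1K$. The second is affine in the number $k$ of active labels, and it equals $4K^2/L$ at $k=0$ and $K$ at $k=K$. Note that $\kappa=\sqrt K$ as soon as $L\ge4K$.

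Let $\mathcal L_0,\mathcal L_1:\mathbb R\to[0,1]$ be $C$-Lipschitz losses, not necessarily convex. The bound $1$ is the normalization of [Chzhen et al., 2017, Section 3.1]. For a measurable $f:\mathbb R^D\to\mathbb R^L$ and $z=(x,y)$, put
$$\ell(f,z)=\sum_{l=1}^L p_{y^l}\,\mathcal L_{y^l}(f^l(x)),\qquad \mathcal R(f)=\mathbb E\,\ell(f,Z),\qquad \hat{\mathcal R}_N(f)=\frac1N\sum_{i=1}^N\ell(f,Z_i).$$
Given a class $\mathcal F$, let $\hat f$ minimize $\hat{\mathcal R}_N$ and $f^*$ minimize $\mathcal R$ over $\mathcal F$. We adopt the usual measurability convention that suprema may be computed on a fixed countable subclass. For linear predictors this is automatic by continuity. Finally, with independent uniform signs $\varepsilon_i^l$ and $j\in\{0,1\}$, let
$$\mathfrak R_j(\mathcal F)=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\sum_{l=1}^L\varepsilon_i^l f^l(X_i)\mathbb 1_{\{Y_i^l=j\}}\Big|.$$

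### 2.1 Motivation and examples

Theorem 1 of Chzhen et al. [2017] asserts that, for every class $\mathcal F$, with probability at least $1-\delta$,
$$\mathcal R(\hat f)-\mathcal R(f^*)\le4Cp_0\mathfrak R_0(\mathcal F)+4Cp_1\mathfrak R_1(\mathcal F)+8K\sqrt{\frac{\log(1/\delta)}N}.\tag{3}$$
Their Theorem 3 concerns the predictors $x\mapsto\boldsymbol W^\top x$ with $\|\boldsymbol W\|_{\sigma,1}\le\lambda$. It asserts that, with probability at least $1-\delta$,
$$\mathcal R(\hat{\boldsymbol W})-\mathcal R(\boldsymbol W^*)\le4\lambda C\Big(\sqrt{\frac KN}+\frac K{\sqrt{NL}}\Big)+8K\sqrt{\frac{\log(1/\delta)}N}.\tag{4}$$
The hypothesis printed there is $\mathbb E\|X\|_2\le1$. The accompanying proof uses $\mathbb E\|X\|_2^2\le1$, which is also the hypothesis of Yu et al. [2014]. We return to this in Section 4.1.

Inequality (3) fails when many labels share one score.

**Example 1.** Let $X$ be uniform on $[4N]$, and let $Y$ be a fixed vector with exactly $K$ ones. Take $\mathcal L_0(t)=\mathcal L_1(t)=\min\{|t|,1\}$, so that $C=1$. Fix $j\in\{0,1\}$ with $p_j>0$, and let $b$ be the number of labels with $Y^l=j$.

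The class $\mathcal F$ consists of the predictors $f^l=g\,\mathbb 1_{\{Y^l=j\}}$, $l\in[L]$. Here $g$ is either the constant $1/4$, or the indicator of $[4N]\setminus A$ for a set $A\subset[4N]$ of $N$ points. The loss of such a predictor is $p_jb\,g(x)$.

Some set $A$ contains the sample, so the minimal empirical risk is zero. Every empirical minimizer therefore comes from an indicator and has risk $3p_jb/4$, while the constant has risk $p_jb/4$. Moreover, since $0\le g\le1$, the triangle inequality gives $\mathfrak R_j(\mathcal F)\le\mathbb E|\varepsilon^1+\dots+\varepsilon^b|$. Thus, for every sample,
$$\mathcal R(\hat f)-\mathcal R(f^*)=\frac{p_jb}2,\qquad\text{whereas}\qquad \mathfrak R_j(\mathcal F)\le\sqrt b,\quad \mathfrak R_{1-j}(\mathcal F)=0.\tag{5}$$

Take $j=0$, $K=1$, $L=N=400$ and $\delta=1/e$. The left side of (3) equals $399/400$, and the right side is at most $0.4+0.4$. So (3) fails with probability one.

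**Remark 1.** The error lies in Proposition 2 of Chzhen et al. [2017]. In Example 1 it would bound the expected uniform deviation, which is at least $3p_jb/4$, by $2p_j\sqrt b$. With $j=0$, $K=1$ and $L=N\to\infty$, the example also refutes their Theorem 2: the excess risk tends to $1$, while their bound with $r=1$ tends to $0$.

## 3 Generalization Bounds

All our upper bounds are estimates of the expected one-sided deviation
$$\Delta(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\big\{\mathcal R(f)-\hat{\mathcal R}_N(f)\big\}.$$
A standard bounded differences argument turns them into excess risk bounds.

**Lemma 1.** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R(\hat f)-\mathcal R(f^*)\le\Delta(\mathcal F)+3K\sqrt{\frac{2\log(1/\delta)}N}.$$

*Proof.* See Appendix A.1. □

The next lemma merges symmetrization with the contraction argument of Meir and Zhang [2003] and Maurer [2016]. What matters for us is that the term $u$ passes through unchanged. Let $\varepsilon,\varepsilon_1,\dots,\varepsilon_N$ be uniform on $\{-1,1\}^m$, independent of each other and of the data.

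**Lemma 2.** *Let $T$ be a countable set and $u:T\to\mathbb R$. For $t\in T$, let $h(t,\cdot):\mathcal Z\to\mathbb R$ and $g(t,\cdot):\mathcal Z\to\mathbb R^m$ be integrable, and write $\bar h(t)=\mathbb E\,h(t,Z)$. Suppose that for all $s,t\in T$ and $z\in\mathcal Z$,*
$$|h(s,z)-h(t,z)|\le\mathbb E_\varepsilon\big|\langle\varepsilon,g(s,z)-g(t,z)\rangle\big|.\tag{6}$$
*Then*
$$\mathbb E\sup_{t\in T}\Big\{u(t)+\sum_{i=1}^N\big(\bar h(t)-h(t,Z_i)\big)\Big\}\le\mathbb E\sup_{t\in T}\Big\{u(t)+2\sum_{i=1}^N\langle\varepsilon_i,g(t,Z_i)\rangle\Big\}.$$

*Proof.* See Appendix A.1. □

For linear predictors we only need $m=1$, where the right side of (6) is $|g(s,z)-g(t,z)|$.

### 3.1 Rademacher complexities

Taking $u=0$ gives the correct forms of (3). This subsection is not used in Section 4.

**Theorem 1.** *Let $\delta\in(0,1)$.*

*(a) If $\mathcal F=\mathcal F^1\times\dots\times\mathcal F^L$ is a product of classes of real-valued functions, then with probability at least $1-\delta$,*
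$$\mathcal R(\hat f)-\mathcal R(f^*)\le2Cp_0\mathfrak R_0(\mathcal F)+2Cp_1\mathfrak R_1(\mathcal F)+3K\sqrt{\frac{2\log(1/\delta)}N}.$$
*In particular, (3) holds for such classes.*

*(b) For an arbitrary class $\mathcal F$, with probability at least $1-\delta$,*
$$\mathcal R(\hat f)-\mathcal R(f^*)\le2C\sqrt{2L}\,p_0\mathfrak R_0(\mathcal F)+2C\sqrt{2K}\,p_1\mathfrak R_1(\mathcal F)+3K\sqrt{\frac{2\log(1/\delta)}N}.$$

*Proof.* See Appendix A.2. □

Part (b) also follows from Maurer's inequality. Both of its additional factors are optimal up to an absolute constant. To see this, suppose a bound $a_0Cp_0\mathfrak R_0+a_1Cp_1\mathfrak R_1+r_N$ holds for all classes and distributions. Here $a_0,a_1\ge0$ depend only on $K$ and $L$, and $r_N\to0$ for fixed $K,L,\delta$. When $L>2K$, letting $N\to\infty$ in (5) forces $a_0\ge\frac12\sqrt{L-K}$ and $a_1\ge\frac12\sqrt K$.

## 4 Linear prediction approach

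We identify a matrix $\boldsymbol W$ with the predictor $x\mapsto\boldsymbol W^\top x$. The following is our main result.

**Theorem 2.** *Assume $\mathbb E\|X\|_2^2\le1$. Let $\mathcal W$ be any set of matrices with $\|\boldsymbol W\|_{\sigma,2}\le\lambda$. Let $\hat{\boldsymbol W}$ and $\boldsymbol W^*$ minimize $\hat{\mathcal R}_N$ and $\mathcal R$ over $\mathcal W$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R(\hat{\boldsymbol W})-\mathcal R(\boldsymbol W^*)\le\frac{2\lambda C\kappa}{\sqrt N}+3K\sqrt{\frac{2\log(1/\delta)}N}.$$
*In particular, (4) holds for the nuclear norm ball of radius $\lambda$.*

*Proof.* For $w\in\mathbb R^D$ and $l\in[L]$, let
$$h_l(w,z)=p_{y^l}\mathcal L_{y^l}(\langle w,x\rangle),\qquad S_l(w)=\sum_{i=1}^N\big(\bar h_l(w)-h_l(w,Z_i)\big).$$
Fix $\mu>0$. Every $\boldsymbol W\in\mathcal W$ satisfies $\sum_l\|W^l\|_2^2\le\lambda^2$, so
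$$N\big(\mathcal R(\boldsymbol W)-\hat{\mathcal R}_N(\boldsymbol W)\big)=\sum_{l=1}^LS_l(W^l)\le\mu\lambda^2+\sum_{l=1}^L\sup_{w\in\mathbb R^D}\big\{S_l(w)-\mu\|w\|_2^2\big\}.\tag{7}$$

By continuity, each supremum may be taken over $\mathbb Q^D$. Apply Lemma 2 with $m=1$, $h=h_l$, $u(w)=-\mu\|w\|_2^2$ and $g(w,z)=Cp_{y^l}\langle w,x\rangle$. Condition (6) is the Lipschitz property of the losses. Writing $V_l=C\sum_i\varepsilon_ip_{Y_i^l}X_i$, we obtain
$$\mathbb E\sup_w\big\{S_l(w)-\mu\|w\|_2^2\big\}\le\mathbb E\sup_w\big\{2\langle w,V_l\rangle-\mu\|w\|_2^2\big\}=\frac{\mathbb E\|V_l\|_2^2}{\mu}=\frac{NC^2}{\mu}\,\mathbb E\big[p_{Y^l}^2\|X\|_2^2\big].\tag{8}$$
The first equality completes the square. The second holds because the signs are independent and centered.

Summing over $l$ and using (2) gives
$$N\Delta(\mathcal W)\le\mu\lambda^2+\frac{NC^2\kappa^2}{\mu}.$$
The infimum over $\mu>0$ is $2\lambda C\kappa\sqrt N$, and Lemma 1 gives the stated bound.

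Finally, the nuclear norm ball is contained in the Frobenius ball of the same radius. Since $2\kappa\le4(\sqrt K+K/\sqrt L)$ and $3\sqrt2<8$, inequality (4) follows. □

### 4.1 The moment condition

If the hypothesis $\mathbb E\|X\|_2\le1$ is read literally, the best dimension-free rate for the empirical risk minimizer is $N^{-1/3}$.

**Proposition 1.** *(a) If Theorem 2 assumes only $\mathbb E\|X\|_2\le1$, its displayed bound holds with $2\lambda C\kappa/\sqrt N$ replaced by $(2\lambda C\kappa+3K)N^{-1/3}$.*

*(b) Let $K=C=\lambda=1$, $L\ge4$ and $N=4n^3$ for an integer $n\ge3$. There are a dimension $D$, losses, and a distribution with $\mathbb E\|X\|_2\le1$ with the following property. With probability at least $1-3/n^2$, every empirical risk minimizer over the nuclear norm ball satisfies*
$$\mathcal R(\hat{\boldsymbol W})-\mathcal R(\boldsymbol W^*)\ge\frac{N^{-1/3}}{1024}.$$

*Proof.* See Appendix A.3. □

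For fixed $\delta$, the right side of (4) is $O(N^{-1/2})$ uniformly in $D$. Part (b) thus shows that (4) is false under the first moment condition alone.

## 5 Conclusion

The rate stated by Chzhen et al. [2017] for linear predictors is correct under the second moment condition used in their proof. It holds on every subset of the Frobenius ball, and a quadratic penalty reduces its proof to a one-line computation for each label. Their abstract bound is valid for product classes. For general classes, its two complexity terms must be multiplied by factors of order $\sqrt L$ and $\sqrt K$.

## A Appendix

### A.1 Generalization bound

**Theorem 3** ([McDiarmid, 1989])**.** *Let $Z_1,\dots,Z_N$ be independent with values in $\mathcal Z$. Let $\varphi:\mathcal Z^N\to\mathbb R$ be measurable, and suppose that changing one argument changes $\varphi$ by at most $c$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
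$$\varphi(Z_1,\dots,Z_N)\le\mathbb E\varphi+c\sqrt{\frac{N\log(1/\delta)}2}.$$

*Proof of Lemma 1.* Since $\hat{\mathcal R}_N(\hat f)\le\hat{\mathcal R}_N(f^*)$, the excess risk is at most
$$\varphi=\sup_{f\in\mathcal F}\big\{\mathcal R(f)-\hat{\mathcal R}_N(f)\big\}+\hat{\mathcal R}_N(f^*)-\mathcal R(f^*).$$
We have $\mathbb E\varphi=\Delta(\mathcal F)$. By (2), $0\le\ell(f,z)\le3K$ everywhere on $\mathcal Z$. Theorem 3 therefore applies with $c=6K/N$. □

*Proof of Lemma 2.* By monotone convergence we may assume that $T$ is finite. It suffices to treat $N=1$. Indeed, that case lets us replace the $N$ summands one at a time, by conditioning on the other summands and absorbing them into $u$.

Let $Z'$ be an independent copy of $Z$, and write $U(s,t)=u(s)+u(t)$. Then
$$\begin{aligned}
2\,\mathbb E\sup_t\big\{u(t)+\bar h(t)-h(t,Z)\big\}
&\le\mathbb E\sup_{s,t}\big\{U(s,t)+h(s,Z')-h(s,Z)+h(t,Z)-h(t,Z')\big\}\\
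&\le\mathbb E\sup_{s,t}\big\{U(s,t)+2|h(s,Z)-h(t,Z)|\big\}\\
&\le\mathbb E\sup_{s,t}\big\{U(s,t)+2|\langle\varepsilon,g(s,Z)-g(t,Z)\rangle|\big\}\\
&=2\,\mathbb E\sup_t\big\{u(t)+2\langle\varepsilon,g(t,Z)\rangle\big\}.
\end{aligned}$$
The four steps are justified as follows.

1. Apply Jensen's inequality to each of the two copies on the left, exchanging the roles of $Z$ and $Z'$ in the second.
2. Bound the supremum by two suprema, one for the terms in $Z$ and one for the terms in $Z'$, giving $U/2$ to each. Then use that $Z$ and $Z'$ have the same law.
3. Apply (6) and Jensen's inequality.
4. Drop the absolute value, since $U$ is symmetric in $s$ and $t$. The supremum then splits in two, and $-\varepsilon$ has the same law as $\varepsilon$. □

### A.2 Rademacher complexities

*Proof of Theorem 1.* By Lemma 1, it is enough to bound $\Delta(\mathcal F)$. Terms with $Cp_j=0$ are read as zero. We may assume that the other complexities are finite, and Jensen's inequality in the signs then shows that the functions $g$ below are integrable.

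(a) Over a product class, the supremum of a sum over labels equals the sum of the suprema. For each $l$, apply Lemma 2 on $\mathcal F^l$ with $m=1$, $u=0$, $h(f^l,z)=p_{y^l}\mathcal L_{y^l}(f^l(x))$ and $g(f^l,z)=Cp_{y^l}f^l(x)$. This gives
$$N\Delta(\mathcal F)\le2C\sum_{l=1}^L\mathbb E\sup_{f^l\in\mathcal F^l}\sum_{i=1}^N\varepsilon_i^lp_{Y_i^l}f^l(X_i)=2C\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,l}\varepsilon_i^lp_{Y_i^l}f^l(X_i).$$
Separating inactive from active labels bounds the right side by $2CN\big(p_0\mathfrak R_0(\mathcal F)+p_1\mathfrak R_1(\mathcal F)\big)$.

(b) We use Khintchine's inequality with its best constant [Szarek, 1976]: $\|v\|_2\le\sqrt2\,\mathbb E|\langle\varepsilon,v\rangle|$ for all $v\in\mathbb R^L$. Put $n_0=L$ and $n_1=K$. For $j\in\{0,1\}$, define
$$h_j(f,z)=p_j\sum_{l:\,y^l=j}\mathcal L_j(f^l(x)),\qquad g_j(f,z)=Cp_j\sqrt{2n_j}\,\big(f^l(x)\mathbb 1_{\{y^l=j\}}\big)_{l\in[L]}.$$
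The sum defining $h_j$ has at most $n_j$ terms. The Lipschitz property, the Cauchy–Schwarz inequality and Khintchine's inequality thus give (6) with $m=L$. Since $\ell=h_0+h_1$, two applications of Lemma 2 with $u=0$ yield
$$\Delta(\mathcal F)\le\sum_{j=0}^12C\sqrt{2n_j}\,p_j\mathfrak R_j(\mathcal F).\qquad\square$$

### A.3 The moment condition

*Proof of Proposition 1.* (a) Let $M=N^{1/3}$, and split the loss according to whether $\|x\|_2\le M$. The loss is nonnegative, so the part with $\|x\|_2>M$ contributes at most $3K\,\mathbb P(\|X\|_2>M)\le3K/M$ to $\Delta(\mathcal W)$.

For the other part, repeat (7) and (8) with $h_l$ and $g$ multiplied by $\mathbb 1_{\{\|x\|_2\le M\}}$. Since $\mathbb E\big[\|X\|_2^2\mathbb 1_{\{\|X\|_2\le M\}}\big]\le M$, this part contributes at most $2\lambda C\kappa\sqrt{M/N}$. Lemma 1 concludes.

(b) Let $\psi(t)=\min\{|t|,1\}$. Take $\mathcal L_0=\psi$, $\mathcal L_1=1-\psi$ and $Y=(1,0,\dots,0)$. Put $d=N^3$, $D=d+1$ and $\tau=1/(8n)$, and let $e_0,\dots,e_d$ be the canonical basis of $\mathbb R^D$. Define
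$$X=\tau e_0+nB\,e_J,$$
where $B$ is Bernoulli with mean $1/(2n)$ and $J$ is uniform on $[d]$, independently of $B$. Then $\mathbb E\|X\|_2\le\tau+1/2\le1$.

Write $G(w)=\mathbb E\,\psi(\langle w,X\rangle)$, and let $\hat G$ be its empirical version. The first column of a matrix in the nuclear unit ball lies in the Euclidean unit ball. Conversely, $[w,0,\dots,0]$ has nuclear norm $\|w\|_2$ and incurs no loss on inactive labels. Hence the first column $\hat w$ of any empirical risk minimizer maximizes $\hat G$ over the Euclidean unit ball, and
$$\mathcal R(\hat{\boldsymbol W})-\mathcal R(\boldsymbol W^*)\ge p_1\big(G(e_0)-G(\hat w)\big),\qquad p_1\ge\tfrac12.$$

The sum $\sum_iB_i$ has mean $2n^2$ and variance at most $2n^2$. By Chebyshev's inequality, it lies in $[n^2,4n^2]$ with probability at least $1-2/n^2$. The indices $J_1,\dots,J_N$ are distinct with probability at least $1-1/(2N)$. We work on the intersection of these two events, which has probability at least $1-3/n^2$.

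Choose a set $I$ of $n^2$ observations with $B_i=1$. At the unit vector $n^{-1}\sum_{i\in I}e_{J_i}$, the value of $\hat G$ is at least $n^2/N=1/(4n)$. Write $\hat w=ae_0+v$ with $v\perp e_0$. Using $\psi(t)\le|t|$ and the Cauchy–Schwarz inequality,
$$\frac1{4n}\le\hat G(\hat w)\le\tau+\frac nN\sqrt{4n^2}\,\|v\|_2=\frac1{8n}+\frac{\|v\|_2}{2n}.$$
Thus $\|v\|_2\ge1/4$, and $|a|\le\sqrt{15/16}\le31/32$. It follows that
$$G(\hat w)\le\tau|a|+\frac12\,\mathbb E_J|v_J|\le\frac{31\tau}{32}+\frac1{2\sqrt d},\qquad\text{while}\qquad G(e_0)=\tau.$$
For $n\ge3$, the excess risk is therefore at least
$$\frac12\Big(\frac1{256\,n}-\frac1{16\,n^{9/2}}\Big)\ge\frac1{1024\,n}\ge\frac{N^{-1/3}}{1024}.\qquad\square$$
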